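# Rectangular Matrix Multiplication in Linear Time below Square-Root Width and its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $a<1/2$, we multiply an $n\times n^a$ matrix by an $n^a\times n$ matrix in $O(n^2)$ arithmetic operations, additions included, over any field.

- This improves the recent $n^{2+o(1)}$ bound for these widths to the size of the output.
- This improves Coppersmith's $n^2\log^{O(1)}n$ bound for $a<0.172$ in both time and width.

More generally, the product of an $n^p\times n^q$ and an $n^q\times n^r$ matrix takes linear time whenever $1/q>1/p+1/r$. The algorithm has constantly many layers. Each layer shortens the inner dimension and leaves a low-dimensional correction, which an expander graph lets us apply at constant cost per entry. We give applications to leverage score updates and projection maintenance.

## 1 Introduction

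Let $\mathcal T(n_1,n_2,n_3)$ be the number of arithmetic operations needed to multiply an $n_1\times n_2$ matrix by an $n_2\times n_3$ matrix. The cutting plane method of Jiang, Lee, Song and Wong [JLSW20] spends amortized $O(n^2)$ time per oracle call. To avoid even a logarithmic loss, it separates three regimes, in which $\mathcal T(n,k,n)$ is
$$n^{2+o(1)},\qquad n^2\log^{O(1)}n,\qquad O(n^2),$$
and it devotes a layer of its data structure to each.

Let $\alpha\ge\beta\ge\gamma$ be the suprema of the exponents $a$ for which $k=n^a$ lies in these regimes. That paper introduces $\beta$ and asks how it compares with the dual exponent $\alpha$. It uses the third regime only for polylogarithmic $k$ and assigns it no exponent. We ask about this regime: *how wide can a matrix product be and still cost a constant number of operations per entry?*

**Theorem 1.1 (Main result).** Fix a field and $p,q,r>0$ with $1/q>1/p+1/r$. Then
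$$\mathcal T(n^p,n^q,n^r)=O(n^{p+r}),$$
and the same bound holds after permuting the three dimensions. In particular, $\mathcal T(n,n^a,n)=O(n^2)$ for every $a<1/2$, so $\beta\ge\gamma\ge1/2$.

| Reference | Width $k$ | Bound | Operations counted |
|---|---|---|---|
| [BD76], as used in [JLSW20] | $\log^{O(1)}n$ | $O(n^2)$ | multiplications |
| [Cop82, Wil14] | $n^{0.172}$ | $n^2\log^{O(1)}n$ | all |
| [Thin26] | $n^a$, $a<0.172$ | $O(n^2)$ | multiplications |
| [Uzn26, ABZ26, Li26] | $n^{1/2}$ | $n^{2+o(1)}$ | all |
| Theorem 1.1 | $n^a$, $a<1/2$ | $O(n^2)$ | all |

*Table 1: Multiplying an $n\times k$ matrix by a $k\times n$ matrix.*

The constant in Theorem 1.1 is large and depends on the shape. If the square matrix may be stored in another form, the leading constant drops to that of a textbook rank-one update.

**Theorem 1.2 (Dynamic version).** Fix an infinite field and $a<1/2$. There are $\delta>0$ and a data structure for an $n\times n$ matrix $C$ with the following guarantees. Initializing it and reading out $C$ take $O(n^2)$ operations. For $A$ of size $n\times n^a$ and $B$ of size $n^a\times n$, each of
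$$C\leftarrow C+AB,\qquad CB^\top,\qquad A^\top C$$
takes $2n^2+O(n^{2-\delta})$ operations in the worst case.

### 1.1 Applications

Let $A\in\mathbb R^{m\times n}$ have full column rank, with $m=O(n)$. For positive weights $w$, put $W=\operatorname{diag}(w)$ and $Q(w)=A(A^\top WA)^{-1}A^\top$. The leverage scores are the numbers $w_iQ(w)_{ii}$.

**Corollary 1.3 (Batched update).** Fix $a<1/2$. After any change to $n^a$ weights, $Q(w)$ and all leverage scores can be updated exactly in $O(n^2)$ operations.

**Corollary 1.4 (Projection maintenance).** Fix $b<1/4$, and suppose each update changes $\log w$ by $O(1)$ in $\ell_2$ norm. After initialization, we can maintain weights $v$ within a factor $1\pm n^{-b}$ of $w$, together with the explicit matrix $Q(v)$, in amortized $O(n^2)$ operations per update.

At this cost, [JLSW20, Theorem B.4] gives only inverse polylogarithmic accuracy.

**Corollary 1.5 (Batch encoding).** Fix $\epsilon\in(0,1)$. Every linear code of length $n$ and dimension $n^{1-\epsilon}$ can be encoded in $O(n)$ operations per codeword, in batches of $n^{1/\epsilon}$ messages.

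### 1.2 Previous works

Coppersmith [Cop82] showed that $O(n^2\log^2n)$ multiplications suffice at width $n^{0.172}$. The paper [Thin26] removed the logarithms below that width. A bound on multiplications does not cover the linear map that turns the products into outputs. This map is typically a Kronecker power of size about $n^2$, and its standard evaluation takes $\Theta(n^2\log n)$ operations.

OpenAI [OAI26] proved $\omega\le9/4$ by comparing polynomial multiplication tensors. The method gives exponent $p+r$ whenever $1/q\ge1/p+1/r$ [Uzn26, ABZ26, Li26], and Pass [Pas26] gave a constructive proof of the square bound. These arguments discard subpolynomial factors, which we cannot afford.

Alman and Vassilevska Williams [AV26] showed that an entry of a thin product can be recovered from a few products and a subquadratic amount of shared data. The splits of Section 7 express the same idea. Splits of rank one are also considered by Majdoddin [Maj26].

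### 1.3 Discussion of optimality

The bound in Theorem 1.1 is the size of the output. An upper bound $\alpha\le1/2$ has also been announced; it is reported in [Thin26], which credits Vassilevska Williams. We have not checked that bound and do not use it. If it holds, our range of widths is optimal up to its endpoint and $\gamma=\beta=\alpha=1/2$, which settles the comparison asked for in [JLSW20].

We do not settle the endpoint $a=1/2$. Nor do we know whether the constant can be made independent of $a$.

## 2 Our Techniques

**Layers.** We write each entry of a product as a much shorter inner product plus a correction. The corrections span a space whose dimension is polynomially smaller than the output. Their coordinates in that space can therefore be computed by an algorithm with $n^{o(1)}$ overhead. The short inner products pass to the next layer.

**Batched evaluation.** The corrections must still be added to all the entries. They behave like low-degree polynomials, in which every monomial ignores a constant fraction of the variables. We give each polynomial in a batch a few variables of its own. A monomial that ignores one of them can be evaluated on a smaller grid. Each monomial fails this test for only a small part of the batch, so we treat the failures as erasures and repair them with an expander code [SS96, Spi96]. This is a form of mass production in the sense of Uhlig [Uhl74].

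**Two identities.** A simple identity reduces a small polynomial width to one. It combines disjoint recovery sets, as in PIR codes [FVY15], with aggregation in the style of Pan [Pan80]. A more complicated identity reduces the width at the rate that Theorem 1.1 requires. For it we adapt the separation and polynomial multiplication arguments of [OAI26] to a new cost measure. The measure is invariant under changes of basis because Kronecker powers are not rigid [Alm21, Kiv21].

**Organization.** Section 3 fixes notation. Section 4 proves Theorem 1.1 from three components, which are established in Sections 5, 6 and 7. The appendices prove Theorem 1.2 and the corollaries.

## 3 Preliminaries

### 3.1 Notations

Logarithms are to base 2, and dimensions are rounded up. We measure $\mathcal T$ by the size of division-free arithmetic circuits of fan-in two, counting multiplications by constants. Applying the Baur–Strassen theorem [BS83] to $\operatorname{tr}(ABC)$ shows that permuting the arguments of $\mathcal T$ changes it by a constant factor.

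We assume that the field $\mathbb F$ is infinite. For a finite field, run the construction over the algebraic closure. All its constants lie in one finite extension independent of $n$, which can be simulated with constant overhead.

A *list* $T=(T_j)$ is a finite family of bilinear forms in variables $x,y$, and $|T|$ is the number of forms. The *rank* of a form is the rank of its matrix. We identify lists that differ only in the order of forms or the names of variables. We write:

- $ST$ for the tensor product $(S_i\otimes T_j)_{i,j}$, and $T^N$ for a tensor power;
- $K\odot T$ for $K$ copies of $T$ on disjoint variables;
- $\langle n_1,n_2,n_3\rangle$ for the $n_1n_3$ entries of a matrix product.

### 3.2 Two known results

**Fact 3.1** ([ABZ26, Theorem 1.2]). Over every field, $\mathcal T(n^p,n^q,n^r)=n^{p+r+o(1)}$ if $1/q\ge1/p+1/r$. For $1/2\le x\le1$, we have $\mathcal T(n,n^x,n)\le n^{1+x+1/(4x)+o(1)}$.

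**Fact 3.2** (Unique-neighbor expanders [SS96, CRVW02]). There are absolute constants $\Delta$ and $\xi\in(0,1)$ with the following property. For every large $W$ divisible by 4, some bipartite graph has $W$ left vertices, $W/4$ right vertices and left degrees at most $\Delta$, and every nonempty set of at most $\xi W$ left vertices has a neighbor adjacent to exactly one of its members.

Hence any set of at most $\xi W$ rows of its $W\times W/4$ adjacency matrix is linearly independent over every field. We set $C_0=12+8\ln(1/\xi)$.

### 3.3 Tail spaces

Let $V\subseteq\mathbb F^\kappa$ be a subspace of dimension $\theta\kappa$. Fix a basis $v_1,\dots,v_\kappa$ of $\mathbb F^\kappa$ that begins with a basis of $V$, and call the letters $1,\dots,\dim V$ *special*. A word $\pi\in[\kappa]^N$ stands for the vector $v_{\pi_1}\otimes\cdots\otimes v_{\pi_N}$.

Let $\operatorname{Tail}(V,N,k)$ be the span of the words with at least $k$ special letters. It contains every pure tensor with at least $k$ factors in $V$. If $k\ge6\theta N$, then
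$$\dim\operatorname{Tail}(V,N,k)\le\binom N{\lceil k\rceil}\theta^{\lceil k\rceil}\kappa^N\le2^{-k}\kappa^N.\tag{1}$$

**Definition 3.3 (Tail identity).** A *type* is a pair $(V,\epsilon)$ with $0<\epsilon<1$ and $\dim V\le\epsilon\kappa/C_0$. Let $T$ be a list indexed by $[\kappa]^N$. A *tail identity* for $T$ of this type, with length $N$ and rank $s$, is an entrywise decomposition $T=M+E$ such that:

1. every form of $M$ has rank at most $s$;
2. for all $x,y$, the vector $E(x,y)$ lies in $\operatorname{Tail}(V,N,\epsilon N)$.

## 4 Main Algorithm

This section uses Theorems 5.1, 6.1 and 7.1.

**Lemma 4.1 (One layer).** Suppose $K\odot\langle m_1,m_2,m_3\rangle$ has a tail identity of a fixed type, with length $N$ and rank $s\le m_2\le2^{O(N)}$. Then $K$ products of shape $\langle m_1d_1,m_2d_2,m_3d_3\rangle$ reduce to:

1. $\kappa^N=Km_1m_3$ *main* products of shape $\langle d_1,sd_2,d_3\rangle$;
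2. at most $2^{-\epsilon N}\kappa^N$ *side* products of shape $\langle d_1,Km_1m_2d_2,d_3\rangle$.

Forming their inputs takes $2^{O(N)}d_2(d_1+d_3)$ operations. Combining their outputs takes $O(\kappa^N(d_1d_3+\operatorname{poly}(N)))$ operations.

*Proof.* Substitute $d_1\times d_2$ blocks for the $x$-variables and $d_2\times d_3$ blocks for the $y$-variables. A form of rank $\rho$ becomes a sum of $\rho$ block products, which is one product of shape $\langle d_1,\rho d_2,d_3\rangle$.

The forms of $M$ give the main products. The coordinates of $E$ in the word basis are bilinear forms of rank at most $Km_1m_2$. They give the side products, and (1) bounds their number. Each of the $2^{O(N)}$ new input blocks is a combination of $2^{O(N)}$ old ones.

Each of the $d_1d_3$ positions within a block now carries one vector of the tail space. Convert these vectors to standard coordinates by Theorem 5.1, and add the main products. ∎

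*Proof of Theorem 1.1.* Fix $q_1$ with $q<q_1<pr/(p+r)$, and put $\zeta=1-q/q_1$. Let $k$ be a large constant, and let $n$ be large in terms of $k$. The constants in $O(1/k)$ will not depend on $k$.

**Parameters.** Take the identity of Theorem 7.1 with $N=\lceil\log n/(k\Lambda)\rceil$. It has
$$m_1=O(n^{p/k}),\qquad m_3=O(n^{r/k}),\qquad m_2/s\ge n^{q_1/k}.$$
Take the identity of Theorem 6.1 with $L=3m_2$. Both identities have length $\Theta((\log n)/k)$, and their dimensions and copy numbers $K,K'$ are $n^{O(1/k)}$.

**The layers.** Cut the rows of the left matrix into $KK'$ equal groups, giving $KK'$ products. Apply Lemma 4.1 with the first identity to batches of $K$ products. Repeat on the main products, for $\ell=\lceil(1-\zeta)k\rceil$ layers in all, padding with zeros as needed. The number of main products stays divisible by $KK'$.

The inner dimension after layer $i$ satisfies
$$t_i=s\lceil t_{i-1}/m_2\rceil\le t_{i-1}n^{-q_1/k}+s.$$
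Thus $t_i\le2n^{q_1(1-\zeta-i/k)}+2s$, and in particular $t_\ell\le L$. One more layer, using the second identity, leaves main products of inner dimension 1. These cost one multiplication per entry.

**Cost.** Fix a layer $i\le\ell+1$ and put $u=n^{1-i/k-\zeta/2}$. For large $k$ we have $u\ge n^{\zeta/4}$. Every main or side product created in this layer has outer dimensions
$$d_1\ge n^{p(1-i/k)-O(1/k)}\ge u^p,\qquad d_3\ge n^{r(1-i/k)-O(1/k)}\ge u^r,$$
and inner dimension at most $n^{q_1(1-\zeta-i/k)+O(1/k)}\le u^{q_1}$.

In particular, padding enlarges the outer dimensions by a factor $1+n^{-\Omega(1)}$. The main products of each layer therefore have $(1+n^{-\Omega(1)})n^{p+r}$ entries in total. The layer incurs three costs.

- *Side products.* By tiling and Fact 3.1, each costs $d_1d_3n^{o(1)}$. They are fewer than the main products by a factor $n^{\Omega(1)}$, so together they cost $n^{p+r-\Omega(1)}$.
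- *Inputs.* These cost at most $n^{p+r+O(1/k)}u^{q_1}(u^{-p}+u^{-r})$. Since $q_1<\min(p,r)$, this is $n^{p+r-\Omega(1)}$ for large $k$.
- *Outputs.* These cost $O(n^{p+r})$, since $d_1d_3$ exceeds every fixed power of $\log n$.

There are constantly many layers, so the total is $O(n^{p+r})$. ∎

## 5 Batched Evaluation of Tail Vectors

**Theorem 5.1 (Batched evaluation).** Fix a type $(V,\epsilon)$. Given $J$ vectors of $\operatorname{Tail}(V,N,\epsilon N)$ in the word basis, a linear circuit of size $O((J+\operatorname{poly}(N))\kappa^N)$ computes all their standard coordinates.

A single vector can be converted in $O(N\kappa^N)$ operations by changing the basis one position at a time. This is Yates's algorithm. We remove the factor $N$ by repeatedly halving the amount of work.

Call $N$ the *length* and $\kappa^N$ the *volume* of a vector in $(\mathbb F^\kappa)^{\otimes N}$. Put $d=\lceil(2/\epsilon)\ln(1/\xi)\rceil$. The choice of $C_0$ gives $d\dim V\le\kappa/4$.

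**Lemma 5.2 (Halving the volume).** Let $N$ be large, $k\ge\epsilon N/2$ and $W=4N^d$. With $O(W\kappa^N)$ linear operations, converting $W$ vectors of $\operatorname{Tail}(V,N,k)$ reduces to converting vectors of $\operatorname{Tail}(V,N,k)$ and $\operatorname{Tail}(V,N-1,k-1)$ of total volume at most $W\kappa^N/2$.

*Proof.* Let the vectors be $f_1,\dots,f_W$, with word coordinates $f_i(\pi)$. Give each $i$ a tuple of positions $D_i\in[N]^d$, using every tuple four times. Let $G$ be the adjacency matrix from Fact 3.2.

For a word $\pi$ with at least $k$ special letters, let $B_\pi$ be the set of $i$ for which $\pi$ has no special letter at any position of $D_i$. Then
$$|B_\pi|\le(1-\epsilon/2)^dW\le\xi W.$$
The rows of $G$ indexed by $B_\pi$ are therefore independent. So a linear map depending only on $\pi$ produces numbers $g_1(\pi),\dots,g_{W/4}(\pi)$ with
$$f_i(\pi)=\sum_jG_{ij}\,g_j(\pi)\qquad\text{for all }i\in B_\pi.$$
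Doing this for every such word defines vectors $g_j\in\operatorname{Tail}(V,N,k)$.

Every word in the support of $f_i-\sum_jG_{ij}g_j$ has a special letter at some position of $D_i$. Group these words by the first such position $t$ and the letter $e$ found there. This gives
$$f_i=\sum_jG_{ij}\,g_j+\sum_{t\in D_i}\ \sum_{e\le\dim V}v_e\otimes_tf_{i,t,e},\tag{2}$$
where $f_{i,t,e}\in\operatorname{Tail}(V,N-1,k-1)$ and $\otimes_t$ inserts a factor at position $t$.

Computing the word coordinates of the new vectors takes $\operatorname{poly}(N)$ operations per word. By (1) there are at most $2^{-\epsilon N/2}\kappa^N$ words, so this costs $O(\kappa^N)$. Once the new vectors are in standard coordinates, (2) yields each standard coordinate of $f_i$ in $O(\Delta+d\dim V)=O(1)$ operations. The new volume is at most
$$\tfrac14W\kappa^N+Wd(\dim V)\kappa^{N-1}\le\tfrac12W\kappa^N.\qquad∎$$

*Proof of Theorem 5.1.* Assume $N$ is large, and run $\lceil\log N\rceil$ rounds. In each round, sort the pending vectors by length and apply Lemma 5.2 to as many full batches as possible. Every pending vector lies in $\operatorname{Tail}(V,N-j,\epsilon N-j)$ for some $j\le\lceil\log N\rceil$, so the lemma applies.

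Vectors outside full batches are converted by Yates's algorithm. There are only $\operatorname{poly}(N)$ of them over all rounds. The pending volume at least halves in each round, so the full batches cost $O(J\kappa^N)$ in total. The final volume is at most $J\kappa^N/N$, and Yates's algorithm converts it in $O(J\kappa^N)$ operations. ∎

## 6 A Simple Identity of Rank One

**Theorem 6.1 (Simple identity).** There is a type with the following property. For every large $L$, some list $K\odot\langle m,L,m\rangle$ has a tail identity of that type with rank 1 and length $\Theta(\log L)$.

*Proof.* For large $N$ divisible by 10, there are at least $2^{N/4}$ subsets of $[N]$ of size $N/2$ whose pairwise intersections have size at most $0.4N$. Indeed, choose them greedily: each choice excludes at most $\binom{N/2}{\le N/10}^2\le2^{0.73N}$ of the $\binom N{N/2}$ candidates. Call such a family a *design*.

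Let $\kappa$ be a power of two, let $V$ be spanned by the all-ones vector, and put $\epsilon=1/(10+40\log\kappa)$. Fix $\kappa$ large enough that $(V,\epsilon)$ is a type. With this $V$, a function that ignores $k$ of its coordinates lies in the tail space with threshold $k$.

Let $N$ be the least multiple of 10 with $2^{N/4}\ge L$, and put $N'=4N\log\kappa$. Then $\epsilon(N+N')=0.1N$. Choose a design $(F_u)_{u\in[L]}$ in $[N]$ and a design $(I_g)_{g\in[\kappa]^N}$ in $[N']$.

**Indexing.** There is one product $A_gB_g$ for each $g\in[\kappa]^N$. Index its entries by $w\in[\kappa]^{N'}$, where the coordinates in $I_g$ name the row and the others name the column. Thus
$$T(g,w)=\sum_{u\in[L]}a_{g,u}(w)\,b_{g,u}(w),$$
where $a_{g,u}$ depends only on the coordinates in $I_g$, and $b_{g,u}$ only on those outside $I_g$.

**Recovery functions.** For $j\in[\kappa]^N$, define
$$\phi_{g,u}(j)=\mathbf 1[j=g\text{ outside }F_u]\sum_{S\subseteq F_u,\ |S|\le0.4N}(-1)^{|S|}\prod_{i\in S}\mathbf 1[j_i\ne g_i].$$
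Then $\phi_{g,u}(g)=1$, and $\phi_{g,u}$ is a sum of functions that each ignore at least $0.1N$ coordinates.

Suppose $j\ne g$ and $\phi_{g,u}(j)\ne0$. The set where $j$ and $g$ differ lies in $F_u$. It has more than $0.4N$ elements, because otherwise the alternating sum runs over all its subsets and vanishes. By the design property, each pair $j\ne g$ therefore admits at most one $u$ with $\phi_{g,u}(j)\ne0$.

**The identity.** Let $R_j=\{(g,u):g\ne j,\ \phi_{g,u}(j)\ne0\}$, and set
$$M(j,w)=-\Big(\sum_{(g,u)\in R_j}\phi_{g,u}(j)\,a_{g,u}(w)\Big)\Big(\sum_{(g,u)\in R_j}b_{g,u}(w)\Big).$$
This form has rank at most one. Each $g$ occurs in at most one pair of $R_j$, so
$$T(j,w)-M(j,w)=\sum_{g,u}\phi_{g,u}(j)\,a_{g,u}(w)b_{g,u}(w)+\sum_{\substack{(g,u),(g',u')\in R_j\\ g\ne g'}}\phi_{g,u}(j)\,a_{g,u}(w)b_{g',u'}(w).$$
Each term of the first sum is a sum of functions that ignore $0.1N$ coordinates of $j$. Each term of the second sum ignores the coordinates of $w$ in $I_{g'}\setminus I_g$, and there are at least $0.1N'\ge0.1N$ of these. Hence $T-M$ takes values in $\operatorname{Tail}(V,N+N',0.1N)$. ∎

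## 7 A Complicated Identity at the Full Width

### 7.1 Main result

**Theorem 7.1 (Complicated identity).** Let $0<q_1<pr/(p+r)$. There are a type and a constant $\Lambda>0$ with the following property. For every $N$, some list $K\odot\langle m_1,m_2,m_3\rangle$ has a tail identity of that type with length $N$ and rank $s\ge1$, where
$$m_1\le2^{p\Lambda N},\qquad m_3\le2^{r\Lambda N},\qquad m_2/s\ge2^{q_1\Lambda N},\qquad K,m_2\le2^{O(N)}.$$

We first ask only that the correction have small dimension. An *$(s,\theta)$-split* of $T$ is a decomposition $T=M+E$ in which the forms of $M$ have rank at most $s$ and the forms of $E$ span dimension at most $\theta|T|$.

Let $h(T)$ be the infimum of all $\sigma\ge0$ with the following property: for some $K$ and $\delta>0$, the list $(K\odot T)^N$ has a $(2^{\sigma N},2^{-\delta N})$-split for all large $N$.

**Lemma 7.2 (Amplification).** Suppose $T=M+E$ is an $(s,\theta)$-split and the forms of $T$ have rank at most $\rho$, where $s,\rho\ge1$. Let $V$ be the span of the vectors $E(x,y)$, so that $\dim V\le\theta|T|$.

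For every $\epsilon\in(0,1)$, the list $T^N$ is the sum of a list with ranks at most $(s(6\rho/\epsilon)^\epsilon)^N$ and a list with values in $\operatorname{Tail}(V,N,\epsilon N)$. If $\theta\le\epsilon/6$, then
$$h(T)\le\log s+\epsilon\log(6\rho/\epsilon).$$

*Proof.* Expand $(M+E)^N$. Terms with at least $\epsilon N$ factors $E$ take values in the tail space. There are at most $(e/\epsilon)^{\epsilon N}$ other terms. The forms of $E$ have rank at most $\rho+s\le2\rho s$, so each other term has ranks at most $s^N(2\rho)^{\epsilon N}$. The last claim follows from (1). ∎

**Proposition 7.3.** Let $q_1<pr/(p+r)$. There are $T=\langle n_1,n_2,n_3\rangle$ and $\Lambda_0>0$ with
$$\log n_1\le p\Lambda_0,\qquad\log n_3\le r\Lambda_0,\qquad\log n_2-h(T)>q_1\Lambda_0.$$

*Proof of Theorem 7.1.* Take $T$ from Proposition 7.3. Choose $\sigma>h(T)$ and $\epsilon\in(0,1)$ with
$$\log n_2-\sigma-\epsilon\log(6n_2/\epsilon)\ge q_1\Lambda_0.$$
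Some list $T_0=(K_0\odot T)^{N_0}$ has a $(2^{\sigma N_0},\epsilon/C_0)$-split. Apply Lemma 7.2 to $T_0$ with $\rho=n_2^{N_0}$. This gives a tail identity for $T_0^N$ of rank at most $(2^\sigma(6n_2/\epsilon)^\epsilon)^{N_0N}$. Take $\Lambda=N_0\Lambda_0$. ∎

The rest of this section proves Proposition 7.3.

### 7.2 Basic properties of $h$

Give the variables integer weights. A list $S$ is a *leading part* of $T$ if each $S_j$ consists of the terms of lowest total weight in $T_j$.

**Lemma 7.4.**

1. If the forms of $T$ have rank at most $\rho$, where $\rho\ge1$, then $h(T)\le\log\rho$. Moreover, $h(K\odot T)=h(T)$, $h(ST)\le h(S)+h(T)$ and $h(T^k)=kh(T)$.
2. Linear substitutions in $x$ and in $y$ do not increase $h$. Neither does taking a leading part.
3. If $S_N$ is a sublist of $T^N$ with $|S_N|\ge|T|^N/\operatorname{poly}(N)$, then $h(S_N)\le Nh(T)+o(N)$.

*Proof.* (1) Taking $E=0$ gives the first claim. Splits pass to direct sums of copies, which gives the second. If $S=M+E$ and $T=M'+E'$ are $(s,\theta)$- and $(s',\theta')$-splits, then
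$$ST=MM'+(ET+ME')$$
is an $(ss',\theta+\theta')$-split. This gives subadditivity. Finally, for $0\le j<k$, the list $(K\odot T)^{kN+j}$ consists of copies of $(K\odot T^k)^NT^j$. Hence $kh(T)\le h(T^k)$.

(2) A substitution can be applied to both parts of a split. If $S$ is a leading part of $T$, then $(K\odot S)^N$ is a leading part of $(K\odot T)^N$, whose variables take $O(N)$ different weights. In a split of the latter, take from each $M_j$ and $E_j$ the homogeneous component of the leading weight. This multiplies the ranks and the dimension by $O(N)$, which does not affect $h$.

(3) For $\sigma>h(T)$, some list $K^N\odot S_N$ inherits a $(2^{\sigma N},2^{-\Omega(N)})$-split. Its forms have rank $2^{O(N)}$. Lemma 7.2 with $\epsilon=1/N$ gives $h(S_N)\le\sigma N+O(1)$. ∎

**Lemma 7.5 (Changing the output basis).**

1. If $W$ is an invertible matrix acting on the list $T$, then $h(W\cdot T)=h(T)$.
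2. Let $0<\eta\le1/2$. If the forms of $S$ are linearly independent and lie in the span of $R\le(1+\eta^2)|S|$ forms of rank one, then $h(S)\le28\eta\log(eR/\eta)$.

*Proof.* A *shear* is the identity plus a matrix supported on $J\times J^c$, for some index set $J$. Let $W$ be an invertible $R\times R$ matrix. We claim that $Y=W\oplus W$ is a product of 14 shears and some monomial matrices.

Write $W=XFX^{-1}$ with $F$ in rational canonical form. After permuting and scaling columns, each companion block of $F$ differs from the identity only in the off-diagonal entries of one column. So $F$ is a shear times a monomial matrix. Also,
$$\begin{pmatrix}I&X\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-X^{-1}&I\end{pmatrix}\begin{pmatrix}I&X\\0&I\end{pmatrix}=\begin{pmatrix}0&X\\-X^{-1}&0\end{pmatrix},$$
so $X\oplus X^{-1}$ needs three shears. Therefore $W\oplus I=(X\oplus X^{-1})(F\oplus I)(X^{-1}\oplus X)$ needs seven, as does $I\oplus W$. This proves the claim.

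Now consider the $N$-th Kronecker power of one shear. A nonzero entry joins a row word to a column word obtained by changing letters in $J$ to letters outside $J$. Call a word *typical* if its number of letters in $J$ is within $\eta N$ of the mean. By Hoeffding's inequality, at most a $2e^{-2\eta^2N}$ fraction of the words are not typical. Zero out their rows and columns. The remaining entries join words at distance at most $2\eta N$, so each row retains at most $(eR/\eta)^{2\eta N}$ of them.

Multiplying the factors gives $Y^{\otimes N}=\Sigma+L$, where $\Sigma$ has at most $(eR/\eta)^{28\eta N}$ nonzero entries per row and
$$\operatorname{rank}L\le56e^{-2\eta^2N}(2R)^N.$$

For (1), let $\sigma>h(T)$, and take $(2^{\sigma N},2^{-\delta N})$-splits $M+E$ of $(2K\odot T)^N$. Apply $Y^{\otimes N}$ to each of the $K^N$ copies of $(2\odot T)^N$. The result is
$$\Sigma M+\big(\Sigma E+L(M+E)\big),$$
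and the second part has exponentially small relative dimension. Thus $h(W\cdot T)\le\sigma+28\eta\log(eR/\eta)$. Let $\eta\to0$ and $\sigma\to h(T)$, and use $W^{-1}$ for the reverse inequality.

For (2), let $T$ be the list of rank-one forms. By independence, $S$ is a sublist of $W\cdot T$ for some invertible $W$. Use the same decomposition with $K=1$ and $E=0$, and restrict it to $(2\odot S)^N$. The correction has relative dimension at most $56e^{-2\eta^2N}(1+\eta^2)^N\le56e^{-\eta^2N}$. ∎

Define the polynomial product and the middle product by
$$P(a,b)=\Big(\sum_{i<a,\ j<b,\ i+j=\ell}x_iy_j\Big)_{\ell<a+b-1},\qquad Q(a,c)=\Big(\sum_{i<a}x_iy_{i+\ell}\Big)_{\ell<c},$$
with indices starting at 0. Let $Q'$ be $Q$ with $x$ and $y$ exchanged.

**Lemma 7.6.** We have $h(P(a,b))=0$. For $c\ge4$, we have $h(Q(a,c))\le\log\lceil a/c\rceil+O(\log\log c)$.

*Proof.* By interpolation, $P(a,b)$ lies in the span of $a+b-1$ rank-one forms. Lemma 7.5(2) with $\eta\to0$ gives the first claim.

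The list $Q(a,c)$ comes from the same trilinear form as $P(a,c)$, so it lies in the span of $a+c-1$ rank-one forms. Put $\eta=1/\lceil\log c\rceil$, $k=\lceil a/c\rceil/\eta^2$ and $a'=\lceil a/k\rceil$. Cutting $x$ into $k$ pieces obtains $Q(a,c)$ from $Q(a',c)\langle1,k,1\rangle$ by substitution. Since $a'-1\le\eta^2c$, Lemma 7.5(2) gives $h(Q(a',c))=O(1)$. ∎

Write $S\preceq T$ if $h(SZ)\le h(TZ)$ for every list $Z$. This relation is transitive and respects tensor products, and $S^k\preceq T^k$ implies $S\preceq T$. It holds whenever $S$ comes from $T$ by substitutions, changes of output basis and leading parts, since these operations commute with tensoring by $Z$.

### 7.3 Separating blocks

The next lemma adapts [OAI26, Section 3], from which the squared-mismatch weights are taken.

**Lemma 7.7 (Separation).** Let $T_1,\dots,T_k$ be lists with the same number of forms.

1. If they have disjoint $y$-variables and $T$ is their concatenation, then $T_1\cdots T_k\langle1,1,k\rangle^k\preceq T^k$.
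2. If they have disjoint $x$- and $y$-variables and $T$ is their entrywise sum, then $T_1\cdots T_k\langle1,k,1\rangle^k\preceq T^k$.

*Proof.* Fix $Z$, and put $B=T_1\cdots T_kZ$ and $L=k^{kN}$. The list $(T^kZ)^N$ consists of $L$ blocks, indexed by words in $[k]^{kN}$. Keep the $D\ge L/\operatorname{poly}(N)$ blocks whose words use every letter $N$ times. Call them $S^{(0)},\dots,S^{(D-1)}$. Each is a copy of $B^N$.

The resulting list $S$ satisfies $h(S)\le Nh(T^kZ)+o(N)$. This follows from Lemma 7.4(3) in case 1, and by setting variables to zero in case 2.

In case 1, the forms of $S\,Q(D,L)$ are
$$\sum_{i<D}S^{(g)}_j\big(x^{(i)},y^{(g,i+\ell)}\big),\qquad g<D,\ \ell<L.$$
Give $x^{(i)}$ weight $i^2$ and $y^{(g,t)}$ weight $-2gt$. The $i$-th term has weight $(i-g)^2-g^2-2g\ell$, so only $i=g$ survives. The leading part is $D\odot(B^N\langle1,1,L\rangle)$.

In case 2, the forms of $S\,Q(L,D)$ are
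$$\sum_{g<D}\sum_{i<L}S^{(g)}_j\big(x^{(g,i)},y^{(g,i+\ell)}\big),\qquad\ell<D.$$
Give $x^{(g,i)}$ weight $g^2+2gi$ and $y^{(g,t)}$ weight $-2gt$. A term has weight $(g-\ell)^2-\ell^2$, so only $g=\ell$ survives. The leading part is $D\odot(B^N\langle1,L,1\rangle)$.

In both cases the factor $Q$ contributes $o(N)$ to $h$, by Lemma 7.6. Apply Lemma 7.4, divide by $N$, and let $N\to\infty$. ∎

### 7.4 Moving between polynomial products

**Lemma 7.8 (Three moves).** Let $a,b,c\ge1$ and $m=a+b+c-1$. Then
$$Q(a,c)\,Q'(b,c)\,\langle1,m+2,1\rangle^2\preceq Q(a+1,c)\,Q'(b+1,c)\,\langle1,m,1\rangle^2.\tag{3}$$
If $c=a+b-1$, then also
$$P(a,b)\,Q(a,c)\,\langle1,1,m+2\rangle^2\preceq P(a,b+1)\,Q(a,c+1)\,\langle1,1,m\rangle^2,\tag{4}$$
$$P(a,b)\,Q'(b,c)\,\langle m+2,1,1\rangle^2\preceq P(a+1,b)\,Q'(b,c+1)\,\langle m,1,1\rangle^2.\tag{5}$$

*Proof.* Let $\mathcal P_e$ be the space of polynomials in $z$ of degree below $e$. For $e\le m$, define
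$$\iota:\mathcal P_e^{m+1}\to\mathcal P_{e+1}^m,\qquad\iota(f_0,\dots,f_m)=(f_t-zf_{t-1})_{t=1}^m.$$
This map is injective, since an element of its kernel has $f_m=z^mf_0$.

Let $\pi$ send $(g_1,\dots,g_m)$ to the coefficients of degrees $e,\dots,m-1$ in $\sum_tz^{m-t}g_t$. This map is surjective. On the image of $\iota$ the sum equals $f_m-z^mf_0$, so $\pi\iota=0$. As $m(e+1)=(m+1)e+(m-e)$, the kernel of $\pi$ is exactly the image of $\iota$.

Multiplication by $u\in\mathcal P_a$ maps the spaces for $e=b$ to those for $e=a+b-1$, and it commutes with $\iota$. It is therefore block triangular, in bases that do not depend on $u$. On the image of $\iota$ it consists of $m+1$ polynomial products. On the quotient it sends coefficients $(G_b,\dots,G_{m-1})$ to the $c$ numbers $\sum_iu_iG_{\ell-i}$ with $a+b-1\le\ell<m$.

Write $\Pi_{a,b}(u,v,w)=\sum_{i<a,\,j<b}u_iv_jw_{i+j}$. We have shown that changes of basis in $v$ and $w$ give
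$$\sum_{t=1}^m\Pi_{a,b+1}(u,v^{(t)},w^{(t)})=\sum_{t=0}^m\Pi_{a,b}(u,\tilde v^{(t)},\tilde w^{(t)})+\Pi_{a,c}(\bar u,\hat w,\hat v)+\Xi(u,\hat v,\tilde w),$$
where $\bar u$ is $u$ reversed and $\Xi$ is the off-diagonal block. Give $\hat v$ weight 1, $\hat w$ weight $-1$, and all other variables weight 0. Then $\Xi$ has weight 1 and the other terms have weight 0. Whichever variable group indexes the forms, taking the leading part deletes $\Xi$.

Let $w$, $v$ and $u$ index the forms in turn. After renaming $a,b,c$, we obtain:

| List | Leading part after changes of basis |
|---|---|
| $P(a,b+1)\langle1,1,m\rangle$ | concatenation of $m+1$ copies of $P(a,b)$ and one of $Q(a,c)$ |
| $Q(a,c+1)\langle1,1,m\rangle$ | concatenation of $m+1$ copies of $Q(a,c)$ and one of $P(a,b)$ |
| $Q(a+1,c)\langle1,m,1\rangle$ | entrywise sum of $m+1$ copies of $Q(a,c)$ and one of $Q'(b,c)$ |

The variables are disjoint as Lemma 7.7 requires. When $c=a+b-1$, all blocks in the first two rows have $c$ forms. Apply that lemma with $k=m+2$ to these two rows, multiply the inequalities, and take $k$-th roots. This gives (4), and exchanging $x$ and $y$ gives (5). The third row and its mirror image give (3) in the same way. ∎

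### 7.5 Proof of Proposition 7.3

Choose positive integers $\lambda,\mu$ with $\lambda/\mu$ close enough to $p/r$ that, for $\nu=\lambda+\mu$,
$$\lambda\mu/\nu>q_1\max(\lambda/p,\mu/r).\tag{6}$$
For $c=a+b-1$, define
$$H(a,b)=P(a,b)^\nu\,Q(a,c)^\mu\,Q'(b,c)^\lambda,\qquad G_c=\big\langle(2c)^{2\nu\lambda},(2c+1)^{2\lambda\mu},(2c)^{2\nu\mu}\big\rangle.$$
Apply (4) $\nu\mu$ times and (5) $\nu\lambda$ times, with $m=2c$. Then apply (3) $\lambda\mu$ times at $(a,b,c+1)$, with $m=2c+1$. The result is
$$H(a,b)^\nu\,G_{c+1}\preceq H(a+1,b)^\lambda\,H(a,b+1)^\mu\,G_c.\tag{7}$$

Let $H_1=H(1,1)=\langle1,1,1\rangle$. Obtain $H_{c+1}$ from $H_c$ by replacing each factor $H(a,b)$ with $H(a+1,b)^\lambda H(a,b+1)^\mu$. Then $H_c$ has $\nu^{c-1}$ factors, all with $a+b-1=c$.

Fix $t\ge4$ and put $D=\nu^{t-2}$. For $1\le c<t$, inequality (7) gives
$$H_c^{\nu^{t-c}}G_{c+1}^D\preceq H_{c+1}^{\nu^{t-c-1}}G_c^D.$$
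Apply these for $c=1,\dots,t-1$ in order. With $\Gamma=(G_2\cdots G_{t-1})^D$, we get $\Gamma G_t^D\preceq\Gamma G_1^DH_t$. Repeating this $j$ times gives
$$\Gamma G_t^{jD}\preceq\Gamma\,(G_1^DH_t)^j.$$

By Lemma 7.6, each of the $\nu D$ factors of $H_t$ has $h=O(\log\log t)$. So the matrix product $T=\Gamma G_t^{jD}=\langle n_1,n_2,n_3\rangle$ satisfies
$$h(T)\le h(\Gamma)+jD\cdot O(\log\log t).$$
Let $j\to\infty$ and then $t\to\infty$. We obtain
$$\frac{(\log n_1,\ \log n_2,\ \log n_3,\ h(T))}{2\nu jD\log(2t)}\longrightarrow(\lambda,\ \lambda\mu/\nu,\ \mu,\ 0).$$
By (6), suitable $t$ and $j$ prove the proposition with $\Lambda_0=\max((\log n_1)/p,(\log n_3)/r)$. ∎

## Appendix A: The Dynamic Data Structure

*Proof of Theorem 1.2.* Use the layers of Section 4 with $p=r=1$ and $q=a$. In one layer, write the identity as $T=M+U\hat E$, where the columns of $U$ are the words spanning the tail space.

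Regard a batch of stored matrices as a vector $\mathbf C$ of $\kappa^N$ blocks. We maintain
$$\mathbf C=X+UY,\qquad Z=U^\top X.$$
The blocks of $Y$ and $Z$ are stored explicitly. The blocks of $X$ are stored by the next layer, or explicitly after the last layer.

**Initialization and reading.** Start with $X=\mathbf C$ and $Y=0$. The circuit of Theorem 5.1 applies $U$, and its transpose applies $U^\top$. Both tasks therefore take $O(n^2)$ operations.

**Updates.** Add $M(A,B)$ to $X$ recursively. Add $\hat E(A,B)$ to $Y$ and $(U^\top M)(A,B)$ to $Z$. Each block of $Y$ or $Z$ needs one side product.

**Products.** The matrices $CB^\top$ and $A^\top C$ are the gradients of $\langle C,AB\rangle$ in $A$ and $B$, where the brackets denote the entrywise pairing. In one layer,
$$\langle\mathbf C,T\rangle=\langle X,M\rangle+\langle Z,\hat E\rangle+\langle Y,U^\top T\rangle.$$
Each term pairs stored blocks with products $A'B'$, where $A'$ is linear in $A$ and $B'$ is linear in $B$. For the gradient in $A$, multiply each block by its $B'^\top$ and apply the transpose of the map $A\mapsto A'$. This is a recursive query for $X$ and a transposed side product for $Y$ and $Z$. The gradient in $B$ is symmetric.

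By Section 4, all side products and input maps cost $n^{2-\Omega(1)}$. The blocks after the last layer have $n^2+n^{2-\Omega(1)}$ entries in total. Each block undergoes one rank-one update or one matrix–vector product, at two operations per entry. ∎

## Appendix B: Proofs of the Applications

*Proof of Corollary 1.3.* Let $S$ be the set of changed weights, $k=|S|$, and $D$ the diagonal matrix of their increments. The Woodbury identity gives
$$Q(w^{\rm new})=Q-Q_{\cdot,S}(D^{-1}+Q_{S,S})^{-1}Q_{S,\cdot}.$$
The inverse and its product with $Q_{S,\cdot}$ cost $O(k^3+mk^2)=o(n^2)$. Theorem 1.1 covers the remaining product. ∎

*Proof of Corollary 1.4.* Put $t_k=\mathcal T(m,m,k)$. By [JLSW20, Theorem B.1], which is taken from [CLS19], accuracy $\epsilon$ can be maintained for any $k^*\le m$ at amortized cost
$$O\Big(t_{k^*}+\frac{\log m}{\epsilon}\Big(\frac{t_{k^*}^2}{k^*}+\sum_{k=k^*}^m\frac{t_k^2}{k^2}\Big)^{1/2}\Big).$$
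Take $k^*=m^a$ with $2b<a<1/2$. Theorem 1.1 gives $t_{k^*}=O(m^2)$. Since $1+x+1/(4x)\le7/4+x/2$ on $[1/2,1]$, Fact 3.1 gives $t_k\le m^{2-a/2+o(1)}\sqrt k$ for $k\ge k^*$. The cost is $O(m^2)+m^{2-a/2+b+o(1)}=O(n^2)$. ∎

*Proof of Corollary 1.5.* Apply Theorem 1.1 with $(p,q,r)=(1,1-\epsilon,1/\epsilon)$. ∎
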